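# Mixing of Mirror Langevin dynamics from the covariance: a Kannan–Lovász–Simonovits theorem for entropies and log-barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kannan–Lovász–Simonovits (KLS) theorem says that linear functions determine how quickly Langevin dynamics mixes to a log-concave distribution. We find how much of this survives under the standard mirror functions for linear constraints. The target is any log-concave density with bounded support in $\mathbb R^d$. The mirror function is a weighted sum of terms $\chi(s)$, where $s$ is a positive affine slack and $\chi''(s)=s^{-p}$ with $0\le p\le2$. Let $\kappa$ be the largest eigenvalue of the covariance, measured in the Hessian metric at the mean. For $p\le1$, which includes Shannon entropy, the worst-case mixing time from a warm start equals $\kappa$ up to logarithmic factors. For $1<p\le2$ it is at most $\kappa d^{(p-1)/2}$ up to logarithmic factors, and this exponent is optimal. None of these factors depends on the number of constraints. For the log-barrier of $m$ inequalities, it follows that the factor $m$ in the warm-start guarantees for the Metropolis-adjusted Mirror Langevin algorithm and the Dikin walk can be replaced by $\widetilde O(\sqrt{m\kappa})$, where always $\kappa\le m$.

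## 1 Introduction

Distributions restricted by linear inequalities arise in topic models, contingency tables and metabolic networks. A common way to sample from them is to slow a diffusion down near the constraints. For a target $\pi\propto e^{-f}$ and a mirror function $\phi$, this gives the Mirror Langevin dynamics (Zhang et al., 2020; Chewi et al., 2020):

$$d\nabla\phi(X_t)=-\nabla f(X_t)\,dt+\sqrt2\,\nabla^2\phi(X_t)^{1/2}\,dB_t .\tag{MLD}$$

Guarantees for the associated algorithms are products of two factors. One is an inverse step size. The other is an isoperimetric constant of $\pi$ in the metric $\nabla^2\phi$, and it is shared by every algorithm that uses this metric.

For example, Srinivasan, Wibisono and Wilson (2024) prove that the Metropolis-adjusted Mirror Langevin algorithm (MAMLA) mixes in $\widetilde O(m/h)$ steps from a warm start. Here $\phi$ is the log-barrier of $m$ inequalities and $h$ is an admissible step size. Their experiments on boxes and simplices do not show the factor $m$, and they suggest that further structure of these domains could explain this. We study which feature of a target governs the isoperimetric factor.

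For quadratic $\phi$ the answer is the recently proved KLS conjecture: the slowest function is linear, up to a constant, so the factor is the top eigenvalue of the covariance.

> **The mirror KLS problem.** For which mirror functions does the covariance of a log-concave target determine the mixing time of (MLD)? When it does not, how large can the error be?

A direct comparison with the Euclidean metric loses too much. At a typical point of the cube, some slack is of order $1/d$. In that direction the Hessian exceeds its value at the centre by a factor $d$ for entropy, and by a factor $d^2$ for the log-barrier.

### A summary of this work

We solve the problem, for warm starts and up to logarithms, for the family

$$\phi(x)=\sum_{j=1}^m w_j\,\chi_p(s_j(x)),\qquad \chi_p''(s)=s^{-p},\qquad 0\le p\le 2,\tag{1}$$

where the $s_j$ are affine and positive on the bounded support of $\pi$. The values $p=0,1,2$ give quadratics, Shannon entropy and the log-barrier. The others give Tsallis entropies.

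Let $\bar x$ and $\Sigma$ be the mean and covariance of $\pi$. Let $\kappa$ and $\vartheta$ be the largest eigenvalue and the trace of $\Sigma^{1/2}\nabla^2\phi(\bar x)\Sigma^{1/2}$. For every convex $f$, Theorem 3.1 shows that

1. when $p\le1$, the warm-start mixing time of (MLD) lies between $\Omega(\kappa)$ and $\widetilde O(\kappa)$, and
2. when $1<p\le2$, it lies between $\Omega(\kappa)$ and $\widetilde O\big(\kappa(\vartheta/\kappa)^{(p-1)/2}\big)$, which is at most $\widetilde O(\kappa d^{(p-1)/2})$.

Theorem 3.2 shows that the exponent $(p-1)/2$ is attained. The gradient of $\chi_p$ blows up at zero exactly when $p\ge1$. Thus Shannon entropy is the only member of the family that is both of Legendre type and obeys the KLS principle. For the log-barrier the principle fails by a factor of $\sqrt d$, up to logarithms.

The main new ingredient is Lemma 5.2. For an isotropic log-concave vector observed in Gaussian noise, it shows that with high probability the posterior variance in a fixed direction is nearly as large as the noise variance. The posterior therefore averages out any integrable singularity of the metric along a hyperplane. The profile $s^{-p}$ stops being integrable at $p=1$.

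### 1.1 Related work

The conjecture of Kannan, Lovász and Simonovits (1995) was proved up to a factor $\log d$ in the Poincaré constant by Klartag (2023). Proofs of the dimension-free statement appear in Bizeul, Klartag and Lehec (2026) and in Balasubramanian and Kasiviswanathan (2026). We use it as a black box. Using Klartag's bound instead would cost only further logarithms.

Chewi et al. (2020) derive convergence of (MLD) from a mirror Poincaré inequality, which the Brascamp–Lieb inequality supplies under relative strong convexity. Capdeville, Kim and Pal (2026) give Lyapunov conditions. Klartag (2013) and Kolesnikov and Milman (2016) prove weighted Poincaré inequalities on the orthant under additional convexity or monotonicity assumptions on the potential.

For general convex potentials, analyses of barrier methods use the cross-ratio inequality. It gives the factor $m$ for the log-barrier and $\widetilde O(d)$ for Lewis-weight metrics (Kannan and Narayanan, 2012; Laddha, Lee and Vempala, 2020). Recent progress concerns the step size. Chen and Kook (2026) obtain $\widetilde O(d^2)$ steps for weighted Dikin walks. Gu, Shi, Tian and Yang (2026) obtain $\widetilde O(m)$ iterations for a proximal sampler, so that only the isoperimetric factor remains. We know of no earlier comparison between this factor and the top eigenvalue of the covariance for general log-concave targets.

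Our proofs borrow several ideas. The Gaussian observations are a form of Eldan's (2013) stochastic localisation, which Klartag and Lehec (2022) combined with the $H^{-1}$ inequality. The transport estimate in Lemma 5.2 follows the method of Otto and Villani (2000). Lemma 5.4 is a version, with an additive error, of the variance contraction of Gu, Shi and Tian (2026). Lemma 5.5 adapts an isoperimetric inequality of Lee and Vempala (2018).

**Organisation.** Section 2 fixes notation and lists the cited tools. Section 3 states the results and their applications. Section 4 gives the lower bounds, and Section 5 proves the upper bounds.

## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants that may change between lines. We write $\|v\|_H^2=\langle v,Hv\rangle$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable or vector. The notation $\widetilde O$ hides powers of $\log(dM/\delta)$, where $M$ is the warmness and $\delta$ the accuracy.

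### 2.1 Function classes

Throughout we assume the following.

- **(A1)** $K\subset\mathbb R^d$ is bounded, open and convex, $f:K\to\mathbb R$ is convex, and $\pi\propto e^{-f}\mathbf 1_K$.
- **(A2)** $\phi$ has the form (1) with $w_j>0$. Each $s_j(x)=\langle a_j,x\rangle+b_j$ is positive on $K$, and the nonzero vectors $a_j$ span $\mathbb R^d$.

The inequalities may be redundant, and they need not cut out $K$. Put

$$H=\nabla^2\phi=\sum_jw_js_j^{-p}a_ja_j^\top,\qquad \mathcal E(G)=\mathbb E_\pi\|\nabla G\|_{H^{-1}}^2 ,$$

and let $d_\phi$ be the Riemannian distance of $H$ on $K$.

**Definition 2.1.** The pair $(\pi,\phi)$ satisfies the weak Poincaré inequality $\mathrm{WPI}(\Gamma,\varepsilon)$ if $\operatorname{Var}_\pi G\le\Gamma\,\mathcal E(G)+\varepsilon$ for every locally Lipschitz $G:K\to[0,1]$.

### 2.2 Markov processes and mixing time

We understand (MLD) as the $\pi$-reversible semigroup whose Dirichlet form is the closure of $\mathcal E$. This amounts to reflection wherever the boundary is reached. A law is $M$-warm if it is at most $M\pi$. Let $t_{\rm mix}(\delta,M)$ be the first time at which every $M$-warm start is within total variation distance $\delta$ of $\pi$.

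A function $G:K\to[0,1]$ gives a $2$-warm start $\pi_0=(1+G-\mathbb E_\pi G)\pi$. By the spectral theorem, its law $\pi_t$ at time $t$ satisfies

$$d_{\rm TV}(\pi_t,\pi)\ge \mathbb E_{\pi_t}G-\mathbb E_\pi G\ge\operatorname{Var}_\pi G-t\,\mathcal E(G).\tag{2}$$

### 2.3 Facts about log-concave distributions

- **(F1)** An isotropic log-concave density on $\mathbb R$ is at most $\min\{1,Ce^{-c|u|}\}$ at $u$, and gives mass at least $1/e$ to each side of $0$. A nonnegative log-concave variable has standard deviation at most its mean (see Lovász and Vempala, 2007, §5).
- **(F2)** $\mathbb E_\pi f\le\inf f+d$ (Bobkov and Madiman, 2011).
- **(F3)** *Brascamp–Lieb.* Let $\rho\propto e^{-V}$ on an open convex set, with $V-\Psi$ convex, $\Psi\in C^2$ and $\nabla^2\Psi\succ0$. Then $\operatorname{Var}_\rho G\le\mathbb E_\rho\|\nabla G\|^2_{(\nabla^2\Psi)^{-1}}$.
- **(F4)** *KLS.* If $\pi$ is isotropic, then $\operatorname{Var}_\pi G\le C_0\,\mathbb E_\pi|\nabla G|^2$ for a universal $C_0$ (Bizeul, Klartag and Lehec, 2026, Thm. 1.1).
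- **(F5)** If $G$ is Lipschitz and $\mathbb E_\pi\nabla G=0$, then $\operatorname{Var}_\pi G\le\sum_i\|\partial_iG\|_{-1}^2$. Here $\|g\|_{-1}=\sup\{\mathbb E_\pi[gu]:\mathbb E_\pi|\nabla u|^2\le1\}$, over locally Lipschitz $u\in L^2(\pi)$ (Barthe and Klartag, 2020).
- **(F6)** $\mathrm{KL}(\cdot\,\|\,\pi)$ is convex along $W_2$ geodesics. Its $W_2$ gradient flow is the Euclidean Langevin semigroup, and the squared metric speed of the flow equals the rate of decrease of $\mathrm{KL}$ (McCann, 1997; Ambrosio, Gigli and Savaré, 2008; Ambrosio, Savaré and Zambotti, 2009).

## 3 A KLS theorem for Mirror Langevin dynamics

### 3.1 Mixing time analysis

Recall that $\kappa\le\vartheta\le d\kappa$, and define

$$\Theta=\begin{cases}\kappa,&0\le p\le1,\\[2pt] \kappa\,(\vartheta/\kappa)^{(p-1)/2},&1<p\le2.\end{cases}$$

**Theorem 3.1.** *Assume (A1) and (A2). Let $\varepsilon,\delta\in(0,\frac12)$ and $M\ge1$, and put $\Gamma_\varepsilon=C\Theta\log^{10}(d/\varepsilon)$.*

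*(a) The pair $(\pi,\phi)$ satisfies $\mathrm{WPI}(\Gamma_\varepsilon,\varepsilon)$. When $p\le1$, the exponent $10$ can be replaced by $7/2$.*

*(b) Every measurable partition $\{A_1,A_2,A_3\}$ of $K$ with $d_\phi(A_1,A_2)\ge\Delta>0$ satisfies*

$$\pi(A_1)\pi(A_2)\le C\big(1+\sqrt{\Gamma_\varepsilon}/\Delta\big)\,\pi(A_3)+\varepsilon .$$

*(c) We have $t_{\rm mix}(c,2)\ge c\kappa$ and $t_{\rm mix}(\delta,M)\le C\Theta\log^{11}(dM/\delta)$.*

The quantity $\kappa$ uses the metric at only one point. The next theorem shows that the loss for $p>1$ remains when linear functions are tested exactly. Let $\kappa_{\rm lin}$ be the supremum of $\operatorname{Var}_\pi G/\mathcal E(G)$ over nonzero linear $G$. We show in Section 4.1 that $\kappa_{\rm lin}\ge\kappa/2$.

**Theorem 3.2.** *Let $1<p\le2$ and $d\ge C$. The cube has a description by $O(d^3)$ inequalities, including repeated redundant ones, for which the uniform target and the mirror function (1) with unit weights satisfy*

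$$t_{\rm mix}(c,2)\ge c\,d^{(p-1)/2}\,\kappa_{\rm lin}.$$

#### A discussion of the results

The two theorems determine the largest possible value of $t_{\rm mix}/\kappa$ in dimension $d$.

| Mirror function | $p$ | Largest ratio, up to logarithms |
|---|---|---|
| Quadratic, Tsallis, Shannon | $0\le p\le1$ | $1$ |
| Tsallis | $1<p<2$ | $d^{(p-1)/2}$ |
| Log-barrier | $2$ | $\sqrt d$ |

All quantities involved are affine invariant. No smoothness or strong convexity of $f$ is needed.

The additive $\varepsilon$ cannot be removed. Take $\pi\propto e^{-|x-R|}$ on $(0,2R)$ with $R\ge2$, and $\phi=x\log x$. Then $\kappa\le2/R$, while $G=(1-x)_+$ has $\operatorname{Var}_\pi G\ge c\,\mathcal E(G)$. So the spectral gap can be set by a region of exponentially small mass.

### 3.2 Applications

In this subsection $\phi=-\sum_{j\le m}\log s_j$. By (F1), $\vartheta=\sum_j\operatorname{Var}(s_j)/(\mathbb Es_j)^2\le m$. Hence

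$$\Theta=\sqrt{\kappa\vartheta}\le\sqrt{m\kappa}\le m .$$

**Corollary 3.1.** *Let $\mathcal T$ be a $\pi$-reversible Markov kernel, and let $\Delta\le\frac12$ and $c_0>0$. Suppose that $\|x-y\|_{H(y)}\le\Delta$ implies $d_{\rm TV}(\mathcal T_x,\mathcal T_y)\le1-c_0$. From an $M$-warm start, the lazy version of $\mathcal T$ is within distance $\delta$ of $\pi$ after*

$$Cc_0^{-2}\big(1+\sqrt{\kappa\vartheta}/\Delta^2\big)\log^{11}(dM/\delta)\quad\text{steps.}$$

Let $K$ be the polytope defined by the $s_j$. For MAMLA, Srinivasan et al. (2024, §5.2) establish the hypothesis with $\Delta=\sqrt h/10$. They assume that $f$ is relatively smooth and relatively Lipschitz, and that $h$ is below their step size limit. Under those assumptions the bound $m/h$ becomes $\widetilde O(1+\sqrt{m\kappa}/h)$.

For the Gaussian Dikin walk with a uniform target, the hypothesis holds with $\Delta=c/\sqrt d$ (Sachdeva and Vishnoi, 2016). The bound $md$ becomes $\widetilde O(d\sqrt{m\kappa})$.

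**Corollary 3.2.** *Consider the log-barrier proximal sampler of Gu, Shi, Tian and Yang (2026) with inverse step size $n$ and exact conditional draws. From a warm start it mixes in $\widetilde O(1+n\sqrt{m\kappa})$ iterations.*

The parameter $\kappa$ is bounded for natural families.

**Corollary 3.3.** *Let $\pi$ be uniform on the polytope $K$ defined by the $s_j$.*

*(a) If $K=\{x>0:Bx<\mathbf 1\}$, where $B\ge0$ has at most $k$ nonzero entries in each row and each column, then $\kappa\le Ck^2$.*

*(b) If a group of affine symmetries of $K$ permutes the inequalities and acts irreducibly about $\bar x$, then $\kappa\le m/d$.*

Part (a) covers the fractional matching and fractional stable set polytopes of bounded-degree graphs. Part (b) covers the Birkhoff polytope. On these domains the ordinary Dikin walk mixes from a warm start in $\widetilde O(d^{3/2})$ steps, whereas the bounds for Dikin walks cited in Section 1.1 are quadratic. The entropic mirror function with $w_j=1/s_j(\bar x)$ has the same Hessian at $\bar x$ as the log-barrier, so its dynamics mixes there in time $\widetilde O(1)$.

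## 4 Lower bounds

### 4.1 Linear functions

Write $\bar s_j=s_j(\bar x)$, and let $\theta=H(\bar x)v$. By Cauchy–Schwarz,

$$\|\theta\|^2_{H(x)^{-1}}\le\sum_jw_j\bar s_j^{-p}\big(s_j(x)/\bar s_j\big)^p\langle a_j,v\rangle^2 .$$

By (F1), $\mathbb E(s_j/\bar s_j)^p\le2$. Thus $\mathbb EH^{-1}\preceq2H(\bar x)^{-1}$, and so $\kappa_{\rm lin}\ge\kappa/2$.

Take an optimal linear function, normalised to mean $0$ and variance $1$, and clip it to $[0,1]$. By (F1) the result has variance at least $c$, and its energy is at most $1/\kappa_{\rm lin}$. Now (2) gives the lower bound in Theorem 3.1(c).

### 4.2 Proof of Theorem 3.2

Put $n=d-1$, $r=n^{-1/2}$ and $N=32d^2$. Write points of $K=(0,1)^d$ as $(z_1,\dots,z_n,u)$. Use each of the $2d$ facets once, and use each inequality $s_i=z_i+ru>0$ exactly $N$ times.

**Linear functions are fast.** The map $(z,u)\mapsto(s,u)$ and its inverse have norm at most $2$. In the coordinates $(s,u)$ the covariance is therefore at most $I/3$.

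With probability at least $\frac12$, all original coordinates lie in $[\frac1{4d},1-\frac1{4d}]$. On this event the facets contribute at most $4NI$ to $H$ in the new coordinates. Since $s_i^{-p}\le z_i^{-2}$, we then have

$$H\preceq5N\operatorname{diag}(z_1^{-2},\dots,z_n^{-2},1).$$

Conditionally on the event, $\mathbb Ez_i^2\ge\frac14$. Hence $\mathbb EH^{-1}\succeq I/(40N)$ and $\kappa_{\rm lin}\le14N$.

**The number of small slacks is slow.** Let

$$F=\frac1{nr}\sum_{i=1}^n(1-s_i/r)_+,\qquad G=\min\{F,1\}.$$

Then $\mathbb E[F\mid u]=(1-u)^2/2$ and $\operatorname{Var}(F\mid u)\le1/(nr)=n^{-1/2}$. So $\operatorname{Var}G\ge c$ for large $d$. Keeping only the repeated inequalities in $H$ gives

$$\mathcal E(G)\le\frac1{Nn^2r^4}\sum_i\mathbb E\big[s_i^p\mathbf 1\{s_i<r\}\big]\le\frac{r^{p-3}}{Nn}=\frac{n^{-(p-1)/2}}N .$$

The theorem follows from (2). ∎

In this example $m\asymp Nd$ and $\kappa\le28N$. So for $p=2$ it also attains the bound $\sqrt{m\kappa}$.

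## 5 Proofs

We first normalise. Change coordinates so that $\pi$ is isotropic. Divide each slack by its mean, absorbing the change into its weight. Theorem 3.1 is homogeneous under scaling of $\phi$, so we may also take $\kappa=1$. Then

$$s_j=1+\langle a_j,x\rangle,\qquad |a_j|\le1,\qquad H_q:=\sum_jw_js_j^{-q}a_ja_j^\top ,$$

with $H=H_p$, $H_0\preceq I$ and $\operatorname{tr}H_0=\vartheta\in[1,d]$. Let $\phi_q=\sum_jw_j\chi_q(s_j)$, where $\chi_q(1)=\chi_q'(1)=0$.

By (F1), for every unit vector $\theta$ and every $0\le u\le\frac12$,

$$\pi(\langle\theta,x\rangle\ge\tfrac14)\ge\tfrac1e-\tfrac14>\tfrac19,\qquad \pi(s_j\le u)\le C|a_j|^2u .\tag{3}$$

The second bound holds because the density of $s_j$ on $[0,\frac12]$ is at most $C|a_j|^{-1}e^{-c/|a_j|}$.

### 5.1 Results on Gaussian observations and isoperimetry

Let $X\sim\pi$, and let $B$ be an independent Brownian motion. Write $\mathbb E_t$ and $\operatorname{Var}_t$ for conditioning on $(uX+B_u)_{u\le t}$. The conditional law of $X$ depends only on $Y=X+B_t/t$, and is proportional to $\pi(x)e^{-t|x-Y|^2/2}$.

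**Lemma 5.1.** *Every Lipschitz $G$ satisfies $\sqrt{\operatorname{Var}_\pi G}\le C\sum_{k\ge0}2^{-k}\,\|\mathbb E_{4^k}\nabla G(X)\|_2$.*

**Lemma 5.2.** *For every unit vector $\theta$, every $t\ge1$ and every $L\ge3$,*

$$\mathbb P\Big(\operatorname{Var}_t\langle\theta,X\rangle<\frac c{tL^3}\Big)\le e^{-L}.$$

Together these control any metric built from integrable functions of one variable.

**Lemma 5.3.** *Let $\theta_j$ be unit vectors and let $\beta_j:\mathbb R\to[0,\infty)$ satisfy $\sum_j(\int\beta_j)\theta_j\theta_j^\top\preceq I$. Let $R\ge0$, and let $Q$ be a measurable matrix field on $K$ with*

$$0\prec Q(x)\preceq\sum_j\beta_j(\langle\theta_j,x\rangle)\,\theta_j\theta_j^\top+R(x)I .$$

*Then for every $L\ge3$ and every Lipschitz $G$,*

$$\operatorname{Var}_\pi G\le CL^{3/2}\,\mathbb E_\pi\|\nabla G\|_{Q^{-1}}^2+C\big(de^{-L/2}+\mathbb E_\pi R\big)\operatorname{Lip}(G)^2 .$$

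We also need observations adapted to the mirror function. For $q>0$ and a suitable $c_q>0$, differentiating twice verifies that

$$\chi_q(s)=c_q\int_0^\infty\big(e^{-(s-1)z}-1+(s-1)z\big)\,z^{q-3}e^{-z}\,dz .$$

By the Lévy–Khintchine formula, for every $n>0$ there is a probability measure $\gamma$ with $\int e^{\langle x,y\rangle}\gamma(dy)=e^{n\phi_q(x)}$ on $K$. For $q=0$ it is Gaussian. Given a law $\rho$ on $K$, let $(X,W)$ have the joint law

$$\rho(dx)\,e^{\langle x,y\rangle-n\phi_q(x)}\,\gamma(dy).\tag{4}$$

Conditioning on $W$ adds $n\phi_q$ and a linear function to the potential of $\rho$.

**Lemma 5.4.** *Let $\rho$ be a law on an open convex subset of $K$ such that $(\rho,\phi_q)$ satisfies $\mathrm{WPI}(\Gamma,\varepsilon)$. Then every measurable $G$ with values in $[0,1]$ satisfies*

$$\operatorname{Var}_\rho G\le(n\Gamma+2)\,\mathbb E\operatorname{Var}(G(X)\mid W)+\varepsilon .$$

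**Lemma 5.5.** *Let $\rho\propto e^{-V}$ on $K$, with $V-\mu\phi$ convex and $\mu>0$. Every measurable partition with $d_\phi(A_1,A_2)\ge\Delta$ satisfies $\rho(A_1)\rho(A_2)\le5\rho(A_3)/(\sqrt\mu\,\Delta)$.*

### 5.2 Complete proof of Theorem 3.1

**Part (a) when $p\le1$.** Put $\alpha=\varepsilon/(24d)$ and $L=C_1\log(d/\varepsilon)$, with $C_1$ a large constant. We smooth $G$ and then apply Lemma 5.3.

*Smoothing.* By (F2), the convex set $\{f\le\inf f+10d\}$ has mass at least $\frac9{10}$. By separation and (3), it contains the centred ball of radius $\frac14$. For $z$ in this ball, put $x_z=(1-\alpha)x+\alpha z$. Convexity gives $f(x_z)\le f(x)+10\alpha d$, and the Jacobian of $x\mapsto x_z$ is at least $e^{-2\alpha d}$. Also $s_j(z)\ge\frac34$. Therefore

$$\operatorname{Law}(X_z)\le e^{\varepsilon/2}\pi,\qquad s_j(x_z)\ge\tfrac12(s_j(x)+\alpha).\tag{5}$$

Let $Z$ be uniform on the ball and independent of $X$. Define

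$$\widetilde G(x)=\mathbb EG(x_Z),\qquad \widetilde H=\sum_jw_j(s_j+\alpha)^{-p}a_ja_j^\top .$$

The divergence theorem gives $\operatorname{Lip}(\widetilde G)\le Cd/\alpha$. By (5), $H(x_z)\preceq2\widetilde H(x)\preceq(2/\alpha)I$. Jensen's inequality and the Poincaré inequality on the ball now give, respectively,

$$\mathbb E_\pi\|\nabla\widetilde G\|^2_{\widetilde H^{-1}}\le4\mathcal E(G),\qquad \mathbb E\operatorname{Var}(G(X_Z)\mid X)\le\alpha^2\,\mathbb E|\nabla G(X_Z)|^2\le4\alpha\,\mathcal E(G).$$

By (5), $\pi$ is a mixture that gives weight $e^{-\varepsilon/2}$ to $\operatorname{Law}(X_Z)$. Since $G$ takes values in $[0,1]$,

$$\operatorname{Var}_\pi G\le\operatorname{Var}G(X_Z)+\varepsilon/2\le\operatorname{Var}_\pi\widetilde G+\mathcal E(G)+\varepsilon/2.\tag{6}$$

*Applying Lemma 5.3.* Put $\theta_j=a_j/|a_j|$ and

$$\beta_j(u)=w_j|a_j|^2(1+|a_j|u+\alpha)^{-p}\,\mathbf 1\{|u|\le L,\ 1+|a_j|u>0\},$$

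$$R(x)=\alpha^{-1}\sum_jw_j|a_j|^2\,\mathbf 1\{|\langle\theta_j,x\rangle|>L\}.$$

These dominate $\widetilde H$ in the way the lemma requires, and $\mathbb ER\le Cde^{-cL}/\alpha$. Because $p\le1$,

$$(s+\alpha)^{-p}\le2+(s+\alpha)^{-1}\mathbf 1\{s\le\tfrac12\}.$$

With $s=1+|a_j|u$ and $|u|\le L$, the last term is nonzero only if $|a_j|\ge1/(2L)$. Its integral in $u$ is then at most $2L\log(1/\alpha)$. Hence $\int\beta_j\le CL^2w_j|a_j|^2$.

Since $H_0\preceq I$, Lemma 5.3 applies after dividing $\widetilde H$, the $\beta_j$ and $R$ by $CL^2$. It gives

$$\operatorname{Var}_\pi\widetilde G\le CL^{7/2}\mathcal E(G)+C(d/\alpha)^3e^{-cL}.$$

The last term is at most $\varepsilon/2$ when $C_1$ is large. Together with (6), this proves the claim.

**Part (a) when $1<p\le2$.** It suffices to obtain an additive error $C\varepsilon$ for small $\varepsilon$, and then rescale $\varepsilon$. Keep $\alpha$ and $L$, and put $r=1/(8\sqrt\vartheta)$. Slacks above $r$ will be handled by the entropic case, and slacks below $r$ by Brascamp–Lieb.

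*Few slacks are small.* Let

$$F=\Big(\sum_jw_j\big(2\sqrt r-\sqrt{s_j}\big)_+^2\Big)^{1/2}.$$

Then $\|\nabla F\|_{H_1^{-1}}\le\frac12$. By (3), $\mathbb EF^2\le C\vartheta r^2\le C$, so $F$ has median at most $C$.

The case already proved gives $\mathrm{WPI}(b^2,\varepsilon)$ for $(\pi,\phi_1)$, with $b=CL^{7/4}$. Apply it to $\min\{1,(F-u)_+/b\}$, where $u$ is at least the median of $F$. This function has variance at least $\frac12\pi(F\ge u+b)$ and energy at most $\pi(F\ge u)/(4b^2)$. So

$$\pi(F\ge u+b)\le\tfrac12\pi(F\ge u)+2\varepsilon .$$

Iterating shows that $F\le CL^{11/4}$ outside a set of mass $5\varepsilon$. Note also that

$$r\sum_jw_j\mathbf 1\{s_j\le2r\}\le3F^2.\tag{7}$$

*Adding curvature at small slacks.* Let $\omega$ vanish on $[2r,\infty)$ and satisfy $\omega''(s)=s^{-2}(1-\frac s{2r})_+$. Then $0\le\omega(s)\le\log(2r/s)$ for $s\le2r$. Put $\psi=r\sum_jw_j\omega(s_j)$.

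Every slack of $X_z$ at $z=0$ is at least $\alpha$, so (5) gives $\pi(\min_js_j\ge\alpha)\ge1-\varepsilon/2$. With (7), this shows that the open convex set $K'=\{\psi<A\}$ has mass at least $1-6\varepsilon$, where $A=CL^{13/2}$.

Let $\rho\propto e^{-\psi/A}\pi\mathbf 1_{K'}$. Then $\rho\le2e\pi$ and $\pi\mathbf 1_{K'}\le e\rho$. In particular $\operatorname{Cov}\rho\preceq2eI$, and (3) gives $\mathbb E_\rho s_j\ge c$ for all $j$. So the parameter $\kappa$ of the pair $(\rho,\phi_1)$ is at most $C$, and this pair satisfies $\mathrm{WPI}(CL^{7/2},\varepsilon)$.

Apply Lemma 5.4 with $q=n=1$, and then apply (F3) to each conditional law. This yields

$$\operatorname{Var}_\rho G\le CL^{7/2}\,\mathbb E_\rho\|\nabla G\|^2_{(H_1+\nabla^2\psi/A)^{-1}}+\varepsilon .$$

*Comparing the metrics.* We have $s^{-p}\le r^{1-p}s^{-1}$ for $s\ge r$, and $s^{-p}\le2r^{2-p}\omega''(s)$ for $s\le r$. Thus $H_p\preceq2Ar^{1-p}(H_1+\nabla^2\psi/A)$. Consequently

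$$\operatorname{Var}_\pi G\le e\operatorname{Var}_\rho G+6\varepsilon\le CL^{10}\vartheta^{(p-1)/2}\,\mathcal E(G)+C\varepsilon .$$

**Part (b).** Apply Lemma 5.4 with $\rho=\pi$, $q=p$, $n=1/\Gamma_\varepsilon$ and $G=\mathbf 1_{A_1}$. Each conditional law $\pi_W$ satisfies Lemma 5.5 with $\mu=n$. Hence

$$\operatorname{Var}(G\mid W)\le\pi_W(A_1)\pi_W(A_2)+\pi_W(A_3)\le\big(1+5\sqrt{\Gamma_\varepsilon}/\Delta\big)\pi_W(A_3).$$

Take expectations and use $\operatorname{Var}_\pi G\ge\pi(A_1)\pi(A_2)$.

**Part (c).** The lower bound is in Section 4.1. For an $M$-warm start, $G_t=M^{-1}d\pi_t/d\pi$ takes values in $[0,1]$. Part (a) extends to such functions in the domain of the Dirichlet form, by approximation and clipping. So $v(t)=\operatorname{Var}_\pi G_t$ satisfies

$$v'=-2\mathcal E(G_t)\le-2(v-\varepsilon)/\Gamma_\varepsilon .$$

Hence $v(t)\le e^{-2t/\Gamma_\varepsilon}+\varepsilon$. Since $d_{\rm TV}(\pi_t,\pi)\le\frac M2\sqrt{v(t)}$, it suffices to take $\varepsilon=\delta^2/M^2$ and $t=\Gamma_\varepsilon\log(M/\delta)$. ∎

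### 5.3 Proofs of the lemmas in Section 5.1

**Proof of Lemma 5.1.** Put $D_0=\mathbb E_1-\mathbb E$, and $D_k=\mathbb E_{4^k}-\mathbb E_{4^{k-1}}$ for $k\ge1$. Suppose $\mathbb E|\nabla u|^2\le1$. By (F4), $\|D_0u\|_2^2\le C_0$. By (F3) for the conditional laws,

$$\|D_ku\|_2^2\le\mathbb E\operatorname{Var}_{4^{k-1}}u\le4^{1-k}\qquad(k\ge1).$$

The observations determine $X$ as $t\to\infty$. Orthogonality of martingale increments therefore gives

$$\operatorname{Cov}(\partial_iG,u)=\sum_k\mathbb E[D_k\partial_iG\cdot D_ku]\le C\sum_k2^{-k}\|\mathbb E_{4^k}\partial_iG\|_2 .$$

This bounds $\|\partial_iG-\mathbb E\partial_iG\|_{-1}$. Apply (F5) to $G-\langle\mathbb E\nabla G,x\rangle$, and use Minkowski's inequality in $i$. The subtracted linear function has standard deviation $|\mathbb E\nabla G|\le\|\mathbb E_1\nabla G\|_2$. ∎

**Proof of Lemma 5.2.** The idea is to move $X$ in direction $\theta$ by an amount that the observation cannot detect.

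*A transport estimate.* We claim that every law $\mu\le e^L\pi$ satisfies

$$W_2(\mu,\pi)\le CL.\tag{8}$$

Run the Euclidean Langevin semigroup from $\mu$. The relative entropy starts at no more than $L$. At time $u$ it is at most the $\chi^2$ divergence, which is at most $e^{L-2u/C_0}$ by (F4). Use (F6) and Cauchy–Schwarz on $[0,C_0L]$ and on each later interval of length $C_0$. The length of the curve is at most $\sqrt{C_0}\,L+\sum_{i\ge0}\sqrt{C_0e^{-L-2i}}$, which proves (8).

*The perturbation.* Let $\mathsf P$ be the law of $(X,Y)$, where $Y=X+\xi/\sqrt t$ and $\xi$ is an independent standard Gaussian. Put $\lambda=c_1/\sqrt{tL^3}$, with $c_1$ a small constant, and $\eta=\lambda/100$. Suppose, for a contradiction, that

$$S=\{y:\operatorname{Var}(\langle\theta,X\rangle\mid Y=y)<\eta^2\}$$

has probability greater than $e^{-L}$. Let $\mathsf Q=\mathsf P(\cdot\mid Y\in S)$, and let $\mu_0\le e^L\pi$ be its first marginal. Replacing $\theta$ by $-\theta$ if necessary, assume $\mu_0(\langle\theta,x\rangle\le0)\ge\frac12$.

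Let $\mu_1=\pi(\cdot\mid\langle\theta,x\rangle\ge\frac14)$, so that $\mu_1\le9\pi$ by (3). Let $x\mapsto x+v(x)$ be the optimal transport map from $\mu_0$ to $\mu_1$. By (8), $\mathbb E_{\mathsf Q}|v(X)|^2\le CL^2$. Put $X'=X+\lambda v(X)$. Under $\mathsf Q$, let $\mu_\lambda$ be the law of $X'$ and $\mathsf Q'$ the law of $(X',Y)$.

*The perturbation is hard to detect.* Both $\mathsf Q$ and $\mathsf Q'$ are supported on $\{y\in S\}$, where $d\mathsf Q/d\mathsf P$ is constant. Also $x\mapsto x+\lambda v(x)$ is injective. The chain rule for relative entropy gives

$$\begin{aligned}\mathrm{KL}(\mathsf Q'\|\mathsf Q)&=\mathrm{KL}(\mathsf Q'\|\mathsf P)-\mathrm{KL}(\mathsf Q\|\mathsf P)\\&=\mathrm{KL}(\mu_\lambda\|\pi)-\mathrm{KL}(\mu_0\|\pi)+\tfrac t2\,\mathbb E_{\mathsf Q}\big[|Y-X'|^2-|Y-X|^2\big]\\&\le\lambda\log9+\tfrac12t\lambda^2\,\mathbb E_{\mathsf Q}|v|^2-\lambda\sqrt t\,\mathbb E_{\mathsf Q}\langle\xi,v\rangle .\end{aligned}$$

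The last line uses the convexity in (F6).

Let $\zeta=\langle\xi,v(X)/|v(X)|\rangle$, using a fixed unit vector wherever the quotient is undefined. Under $\mathsf P$ it is standard Gaussian. Since $\mathsf Q\le e^L\mathsf P$,

$$\mathbb E_{\mathsf Q}\zeta^2\le4\log\mathbb E_{\mathsf Q}e^{\zeta^2/4}\le CL .$$

Hence $|\mathbb E_{\mathsf Q}\langle\xi,v\rangle|\le CL^{3/2}$. For small $c_1$ we get $\mathrm{KL}(\mathsf Q'\|\mathsf Q)\le\frac1{50}$, and Pinsker's inequality gives $d_{\rm TV}(\mathsf Q',\mathsf Q)\le\frac1{10}$.

*The contradiction.* Let $E$ be the set of pairs $(x,y)$ with $|\langle\theta,x-\mathbb E[X\mid Y=y]\rangle|\le10\eta$. Chebyshev's inequality gives $\mathsf Q(E)\ge0.99$, so $\mathsf Q'(E)\ge0.89$. With positive $\mathsf Q$-probability, therefore, $\langle\theta,X\rangle\le0$ and both $(X,Y)$ and $(X',Y)$ lie in $E$. On that event,

$$\lambda/4\le\langle\theta,X'-X\rangle\le20\eta=\lambda/5,$$

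which is impossible. ∎

**Proof of Lemma 5.3.** Fix $t\ge1$, and put $U_j=(t\operatorname{Var}_t\langle\theta_j,X\rangle)^{-1/2}$. The conditional law of $\langle\theta_j,X\rangle$ is log-concave, so (F1) gives

$$\mathbb E_t\beta_j(\langle\theta_j,X\rangle)\le\sqrt t\,U_j\textstyle\int\beta_j .$$

Lemma 5.2 holds for every $L\ge3$. Integrating its tail bound gives $\mathbb E(U_j-CL^{3/2})_+\le Ce^{-L/2}$. Define

$$S_t=\mathbb E_tR+\sum_j\big(\textstyle\int\beta_j\big)(U_j-CL^{3/2})_+ .$$

Then $\mathbb E_tQ\preceq\sqrt t\,(CL^{3/2}+S_t)I$. Since $\sum_j\int\beta_j\le d$, we also have $\mathbb P(S_t>1)\le\mathbb ER+Cde^{-L/2}$.

On $\{S_t\le1\}$, use the Cauchy–Schwarz bound $|\mathbb E_t\nabla G|^2\le\|\mathbb E_tQ\|_{\rm op}\,\mathbb E_t\|\nabla G\|_{Q^{-1}}^2$. Elsewhere use $|\mathbb E_t\nabla G|\le\operatorname{Lip}(G)$. This gives

$$\|\mathbb E_t\nabla G\|_2^2\le C\sqrt t\,L^{3/2}\,\mathbb E\|\nabla G\|^2_{Q^{-1}}+\big(\mathbb ER+Cde^{-L/2}\big)\operatorname{Lip}(G)^2 .$$

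Substitute $t=4^k$ into Lemma 5.1. The resulting series $\sum_k2^{-k/2}$ and $\sum_k2^{-k}$ both converge. ∎

**Proof of Lemma 5.4.** Put $G_1=\mathbb E[G\mid W]$ and $G_2=\mathbb E[G_1\mid X]$. Let $e_0=\mathbb E(G-G_1)^2$ and $e_1=\mathbb E(G_1-G_2)^2$. Since $G_2$ is the best approximation of $G_1$ by a function of $X$, we have $e_1\le e_0$. Moreover,

$$\operatorname{Var}G=e_0+e_1+\operatorname{Var}G_2.\tag{9}$$

The function $G_2$ is smooth and takes values in $[0,1]$. Differentiating (4) gives

$$\nabla G_2(x)=\operatorname{Cov}(G_1,W\mid X=x),\qquad \operatorname{Cov}(W\mid X=x)=nH_q(x).$$

By Cauchy–Schwarz, $\|\nabla G_2\|^2_{H_q^{-1}}\le n\operatorname{Var}(G_1\mid X)$. The hypothesis now gives $\operatorname{Var}G_2\le n\Gamma e_1+\varepsilon$. Insert this into (9). ∎

**Proof of Lemma 5.5.** By inner regularity we may assume that $A_1$ and $A_2$ are compact. The four-function localisation lemma of Kannan, Lovász and Simonovits (1995) reduces the claim to segments carrying an extra log-concave weight.

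So let $e^{-U}$ be a probability density on a segment, with $U-\mu\phi$ convex, and let $F$ be its distribution function. Along the segment $\phi''$ is convex, because each $s_j^{-p}$ is convex. Fix a point $x$ and put $b=\sqrt{\mu\phi''(x)}$. On at least one side of $x$, say the right, we have $\phi''\ge\phi''(x)$.

If the right derivative $U'(x)$ is at most $-b$, convexity gives $F(x)\le e^{-U(x)}/b$. Otherwise $U(x+u)\ge U(x)-bu+b^2u^2/2$ for $u\ge0$, so $1-F(x)\le5e^{-U(x)}/b$. In both cases

$$F(1-F)\le5e^{-U}/\sqrt{\mu\phi''}.$$

Let $G=\min\{1,d_\phi(\cdot,A_1)/\Delta\}$. Almost everywhere on the segment, $|G'|\le\mathbf 1_{A_3}\sqrt{\phi''}/\Delta$. For independent $X,X'$ with density $e^{-U}$,

$$2\,\mathbb P(X\in A_1)\mathbb P(X\in A_2)\le\mathbb E|G(X)-G(X')|\le2\int F(1-F)|G'|\le\frac{10\,\mathbb P(X\in A_3)}{\sqrt\mu\,\Delta}.$$

This is the claim on the segment. ∎

### 5.4 Proofs of the corollaries in Section 3.2

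We now return to the original normalisation.

**Proof of Corollary 3.1.** Put $\sigma=\delta/(2M)$ and $\varepsilon=\sigma/8$. Let $\sigma<\pi(A)\le\frac12$, and define

$$A_1=\{x\in A:\mathcal T_x(A^c)<c_0/2\},\qquad A_2=\{x\in A^c:\mathcal T_x(A)<c_0/2\}.$$

Let $A_3$ be the rest of $K$. By reversibility, the flow from $A$ to $A^c$ is at least $c_0\pi(A_3)/4$.

For $x\in A_1$ and $y\in A_2$, the hypothesis forces $\|x-y\|_{H(y)}>\Delta$. Self-concordance then gives $d_\phi(x,y)\ge\Delta/2$ (Nesterov and Todd, 2002, Lem. 3.1).

If $\pi(A_1)<\pi(A)/2$ or $\pi(A_2)<\pi(A^c)/2$, then $\pi(A_3)\ge\pi(A)/2$. Otherwise $\pi(A_1)\pi(A_2)\ge\pi(A)/8$, and Theorem 3.1(b) applies. In both cases

$$\pi(A_3)\ge\frac{c\,(\pi(A)-\sigma)}{1+\sqrt{\Gamma_\varepsilon}/\Delta}.$$

So the lazy chain has $\sigma$-conductance $\Phi\ge cc_0/(1+\sqrt{\Gamma_\varepsilon}/\Delta)$. By Lovász and Simonovits (1993), its distance from $\pi$ after $k$ steps is at most $M\sigma+M(1-\Phi^2/2)^k$. ∎

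**Proof of Corollary 3.2.** This algorithm is the Gibbs sampler for (4) with $q=2$. One iteration maps $G=M^{-1}d\pi_k/d\pi$ to the function $G_2$ in the proof of Lemma 5.4. By that lemma and (9),

$$\operatorname{Var}G_2-\varepsilon\le\Big(1-\frac1{n\Gamma_\varepsilon+2}\Big)(\operatorname{Var}G-\varepsilon).$$

Conclude as in Theorem 3.1(c). ∎

**Proof of Corollary 3.3.** (a) Attach independent random signs to the coordinates of $X\sim\pi$. The result is uniform on the convex body $\{y:B|y|<\mathbf 1\}$ and has diagonal covariance. Apply (F4), after rescaling the axes, to $\sum_i\theta_i|y_i|$. With (F1), this gives $\Sigma\preceq CD^2$, where $D=\operatorname{diag}(\bar x)$.

Given the other coordinates, $X_i$ is uniform on some interval $(0,u)$, and the slack of row $j$ is at least $B_{ji}(u-X_i)$. Hence $\bar s_j\ge B_{ji}\bar x_i$. The matrix $N_{ji}=B_{ji}\bar x_i/\bar s_j$ therefore has row and column sums at most $k$. So $DH(\bar x)D=I+N^\top N\preceq(1+k^2)I$, and $\kappa\le Ck^2$.

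(b) Both $\Sigma^{-1}$ and $H(\bar x)$ are invariant quadratic forms. By irreducibility they are proportional. Thus $\kappa=\vartheta/d\le m/d$. ∎

## 6 Conclusion

For entropic mirror functions built from linear constraints, the covariance determines the warm-start mixing time of every log-concave target with bounded support, up to logarithms. Steeper mirror functions admit slow nonlinear statistics, such as the number of nearly tight constraints. In the worst case these cost a factor $d^{(p-1)/2}$, again up to logarithms.

These results concern the isoperimetric factor alone. They do not enlarge the step size of MAMLA, they assume a warm start, and they give no gain when $\kappa$ is of order $m$. The powers of the logarithms have not been optimised. The bound $\sqrt{m\kappa}$ is optimal in terms of $m$ and $\kappa$ but need not be tight for a given polytope, so it accounts for only part of the speed observed on boxes and simplices. It would be useful to have a checkable condition on a list of inequalities that rules out the construction of Section 4.2.
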